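# Learning Trade Execution in Exogenous Markov Markets: The Rarest Visited State Sets the Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—A trader repeatedly sells $W$ shares within $L$ time slots by market orders. Price changes and order books follow unknown laws that depend on a finite Markov state and may differ arbitrarily from slot to slot. The market is fully observed and does not react to the trader. A known constant $\sigma$ bounds the discounts in the book and the root-mean-square range of the price. Let $\Gamma$ be the reciprocal of the probability of the rarest slot-state pair visited in a round. We prove that, for every known state chain, the minimax regret over $R$ rounds is $W\sigma\,\mathbb E\min\{R,\sqrt{R\Gamma}\}$ up to factors logarithmic in $R$ and $W$. The number of slots enters only through $\Gamma$, and no exploration is needed. When the chain is unknown, the upper bound persists with an additional logarithm of the numbers of slots and states in its lower-order term. If the unknown chain gives every reachable state probability at least $\epsilon$ in every slot, the regret is $O(W\sigma(\sqrt{R/\epsilon}+\epsilon^{-1}\log(2RW)))$ for all $L$. In contrast, a trader who may buy shares back can be forced to incur regret of order $W\sigma\min\{R,\sqrt{LR}\}$ with a single market state.**

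***Index Terms*—Limit order book, optimal liquidation, Markov decision process, online learning, minimax regret.**

## I. Introduction

A trader with a large order must decide, many times before a deadline, how much to sell at the prices on display. The right decision depends on market signals such as the spread and the order imbalance. What these signals predict is unknown, and it may change over the trading window. The trader therefore has to learn its policy from earlier rounds.

Akbarzadeh, Tekin and van der Schaar [1] introduced regret analysis for this problem. They split the state into a private inventory and an exogenous Markov market state, and showed that a greedy algorithm, GLOBE, has bounded regret. Their market is time-homogeneous, and their bound grows with the inverse square of the smallest gap between policies. Their structural theorem also needs trading limits that add up to the order size. It does not cover GLOBE+, the variant with larger limits that did best in their experiments.

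This leaves a basic question open: how much does it cost to learn to execute, and which feature of the market sets that cost? The number of slots $L$ is the natural suspect. A trader who looks at the book a thousand times more often has a thousand times more laws to estimate and decisions to make. General bounds for exogenous dynamics do grow polynomially with $L$ [10].

We show that a different quantity sets the cost. Let $M_l$ be the market state in slot $l$, let $\mu_l$ be its distribution, and define

$$\Gamma:=\max_{0\le l<L}\frac1{\mu_l(M_l)},\qquad G(R):=\mathbb E\min\{R,\sqrt{R\Gamma}\}.\tag{1}$$

Thus $\Gamma$ measures how rare the rarest state along a random market path is. We study a fully observed exogenous market with price scale $\sigma$, defined in Section III. For every given state chain, its minimax regret is $W\sigma G(R)$ up to logarithms of $R$ and $W$. No gap, mixing condition or regularity in time is assumed.

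Two difficulties distinguish this from the case of independent prices. First, the number of observations of a state depends on the transitions observed before it, so estimation errors in different slots are dependent. Second, when $L$ is large enough, even common states are badly undersampled in some slots, and a union bound over the slots fails. We remove the dependence by fixing sample sizes in advance. We then control all the undersampled states together by a system of coalescing paths through the data.

The contributions, all for this market model, are as follows.

- We give an algorithm, QUOTE, that handles arbitrary trading limits and random books without exploring. Given lower bounds on the state probabilities, its regret has no separate dependence on $L$ (Theorem 2). Corollary 1 treats unknown chains, and Theorem 3 gives logarithmic regret when the quotes have bounded densities.
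- We prove a lower bound for every state chain (Theorem 4). It matches the upper bound up to logarithms of $R$ and $W$. For equally likely states and large $R$, it matches up to a constant.
- We show that irreversibility is essential. If the trader may buy back, a factor $\sqrt L$ appears even when $\Gamma=1$ (Theorem 5).

Section II reviews earlier work, and Section III defines the model. Sections IV and V describe the optimal policy and the algorithm. Sections VI and VII give the upper and lower bounds, and Section VIII concludes. Proofs are in the appendices.

## II. Related Work

### A. Trade Execution and Optimal Stopping

Execution with known dynamics goes back to [2], [3], and reinforcement learning methods were tested empirically in [4], [5]. We take the split into private and market states, and the regret criterion, from [1].

For one item and independent prices, Jin, Kesselheim, Ma and Singla [6] proved that the sample complexity does not depend on $L$, improving on [7]. They bound the loss by the largest partial sum of a martingale of estimation errors. Our Lemma 3 applies their idea to each share along a Markov path. They also show that correlated prices can require a number of samples linear in $L$, by spreading the data over many possible decision points. Theorems 2 and 4 identify the quantity that separates these two behaviors in Markov markets.

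Repeated stopping with independent values and partial feedback is studied in [8]. Horizon-free bounds against base-stock inventory policies appear in [9].

### B. Reinforcement Learning

Recent work shows that exogenous dynamics can be learned without exploration [10], [11]. For per-slot rewards in $[0,1]$ and exogenous state space $\mathcal M$, Maran, Salaorni and Restelli [10] obtain regret $\widetilde O(L^2\sqrt{|\mathcal M|R}+L^3|\mathcal M|^2)$. They also prove a worst-case lower bound $\Omega(\sqrt{|\mathcal M|R})$. The horizon-free guarantee for general Markov decision processes in [12] requires time-homogeneous transitions.

Subsampling trajectories to restore independence was used in [13], together with a union bound over the slots. We borrow the subsampling, and Lemma 4 replaces the union bound. Table I summarizes the comparison.

**TABLE I. Comparison with the closest results**

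| | Dependence over time | Problem | Regret |
|---|---|---|---|
| [1] | Homogeneous Markov | Execution | Bounded, gap-dependent |
| [6] | Independent | One item | Order $\sqrt R$, free of $L$ |
| [10] | Time-varying Markov | General control | Polynomial in $L$ |
| This paper | Time-varying Markov | Execution | $W\sigma G(R)$ for each known chain, up to logarithms of $R,W$ |

## III. Problem Formulation

### A. Notation

Rounds are indexed by $\rho$ and slots by $l\in\{1,\dots,L\}$, where $L\ge2$. The Euclidean norm is $\|\cdot\|$. The variance of a vector is the sum of the variances of its coordinates. A scalar added to a vector is added to every coordinate. The letter $C$ denotes a universal constant that may change between occurrences.

### B. States and Actions

The market state lies in a finite set $\mathcal M$ and starts from a fixed $M_0$. In slot $l$ the trader observes a triple $(M_l,u_l,d_l)$.

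- The real number $u_l$ is the change in the reference price. We write $p_l=u_1+\dots+u_l$ and $p_0=0$.
- The *book* $d_l$ is a nondecreasing vector in $[0,\infty]^W$. The $i$th share sold in slot $l$ earns $p_l-d_l(i)$. An infinite entry means that this sale is unavailable.

The trader then chooses how many shares to sell. It starts with $W$ shares and must sell all that remain in slot $L$.

### C. State Transitions

*Assumption 1:* Rounds are independent and identically distributed. Given the past of a round, $(M_l,u_l,d_l)$ has a law $P_l(\cdot\mid M_{l-1})$ that does not depend on the trader's actions. The trader observes all $L$ triples in every round.

The laws $P_l$ are unknown and need not be related to one another. A *node* is a pair $s=(l,z)$ with $0\le l<L$ and $\mu(s):=\mu_l(z)>0$. The *root* is $(0,M_0)$.

*Assumption 2:* For a known $\sigma>0$, every finite book entry is at most $\sigma$, the last book $d_L$ is finite, and at every node $(l,z)$,

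$$\mathbb E\Big[\max_{l\le k\le L}(p_k-p_l)^2\,\Big|\,M_l=z\Big]\le\sigma^2.\tag{2}$$

The price need not be bounded. For example, suppose that each $u_l$ has conditional mean at most $\sigma/(3L)$ in absolute value and conditional variance at most $\sigma^2/(9L)$. Then (2) follows from Doob's inequality.

For a fixed trade vector, the model of [1] is a special case. Take $u_l$ proportional to $M_l-M_{l-1}$ and $d_L=0$. For $l<L$, let $d_l(i)$ be zero up to the trading limit and infinite beyond it. The limits are arbitrary, so the action set of GLOBE+ is included.

### D. Revenue and Regret

Let $J(\pi)$ be the expected revenue of a policy $\pi$. Let $J^*$ be its maximum over all nonanticipating policies. Assumption 2 gives

$$-2W\sigma\le J(\pi)\le W\sigma\tag{3}$$

for every policy. An algorithm that uses $\hat\pi_\rho$ in round $\rho$ has regret

$$\mathrm{Reg}(R):=\sum_{\rho=1}^R\big(J^*-\mathbb E J(\hat\pi_\rho)\big).$$

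## IV. Form of the Optimal Policy

The algorithm will trade only at nodes that it expects to see often. Fix a set $\mathcal A$ of nodes containing the root, and call them *active*. An *$\mathcal A$-policy* sells only at active nodes and in slot $L$. We represent slot $L$ by a terminal node $\partial$.

Let $s_0,s_1,\dots,s_{K-1}$ be the active nodes visited in a round, and let $s_K=\partial$. The *leg* leaving an active node $s$ is the triple $(s',u,d)$. Here $s'$ is the next element of this sequence, $u$ is the price change from $s$ to $s'$, and $d$ is the book on arrival. Given the past, the law of the leg depends only on $s$. We write $\mathbb E_s$ for expectation starting from $s$. The leg arriving at $s_k$ is $(s_k,u^k,d^k)$, and $I_k$ is the inventory after the trade at $s_k$, with $I_0=W$.

A *table* $c$ assigns a nonincreasing vector $c(s)\in\mathbb R^W$ to each active node, with $c(\partial)\equiv-\infty$. Its $j$th coordinate is the value of keeping the $j$th share, relative to the current price. For a nonincreasing vector $r$, define

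$$T(d,r):=\text{the $W$ largest of }-d(1),\dots,-d(W),r(1),\dots,r(W),\text{ in nonincreasing order.}$$

The *residual* of a table is

$$e(s):=c(s)-\mathbb E_s\big[u+T(d,c(s'))\big].$$

With $x$ shares in hand, the *greedy action for $r$* sells the $i$th share, for $i\le x$, exactly when

$$-d(i)\ge r(x-i+1).\tag{4}$$

These indices form an initial interval. The *gap* of selling $a$ shares is

$$g:=\sum_{j\le x}T(d,r)(j)+\sum_{i\le a}d(i)-\sum_{j\le x-a}r(j).\tag{5}$$

*Lemma 1:* For finite $r$, the gap is the sum of $|d(i)+r(x-i+1)|$ over the indices $i$ on which the action disagrees with (4). For any table $c$ and any $\mathcal A$-policy $\pi$, let $g_k$ be the gap of $\pi$ at $s_k$ relative to $c(s_k)$. Then

$$\sum_{j\le W}c(s_0)(j)-J(\pi)=\mathbb E\sum_{0<k<K}g_k+\mathbb E\sum_{k<K}\sum_{j\le I_k}e(s_k)(j).\tag{6}$$

*Proof:* See Appendix A. ∎

*Theorem 1:* Let $c^*$ be the table with zero residual, computed by backward recursion. Acting greedily for $c^*$ is optimal among $\mathcal A$-policies. Its revenue is $J^{\mathcal A}:=\sum_jc^*(s_0)(j)$.

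*Proof:* The last term of (6) vanishes. The gaps are nonnegative, and they are zero for the greedy policy. ∎

When all nodes are active, $J^{\mathcal A}=J^*$. Marginal-value recursions of this kind are classical [14]. We record this one to fix the objects that are learned.

## V. The Learning Algorithm

The algorithm, *Quota-based Trade Execution* (QUOTE), takes *floors* $q(s)$ as input. We always set $q=1$ at the root. The floors are *valid* if $0\le q(s)\le\mu(s)$ at every node. Define

$$\Gamma_q:=\max_{0\le l<L}\frac1{q(l,M_l)}\in[1,\infty].$$

If the state chain is known, the choice $q=\mu$ gives $\Gamma_q=\Gamma$.

**Algorithm 1: QUOTE, given $n$ recorded rounds.**

1. If $n=0$, hold all shares until slot $L$. Otherwise, set $h=\lceil20\log(2nW)\rceil$ and $\eta=\sigma/n$.
2. Let $\mathcal A=\{s:nq(s)\ge2h\}$. If the root is not active, hold all shares until slot $L$.
3. Give each active node the *quota* $m(s)=\lfloor nq(s)/2\rfloor$. Let $N(s)$ be its number of recorded visits. Call $s$ *short* if $N(s)<m(s)$.
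4. Going backward over the visited active nodes, let $\hat c(s)$ be the average of $u+T(d,\hat c(s'))$ over the first $\min\{N(s),m(s)\}$ recorded legs leaving $s$.
5. In the new round, act greedily for $\hat c(s)-\eta$ at active nodes that are not short. Sell nothing at other nodes, and sell the remainder in slot $L$.

Step 4 is well defined because every recorded leg ends at a visited node or at $\partial$. It takes $O(nLW)$ operations.

The shift $\eta$ resolves near-ties in favor of selling. A share can be wrongly held in many slots, but it can be wrongly sold only once.

## VI. Regret Analysis

Assumptions 1 and 2 hold throughout this section. For the three lemmas, fix valid floors and an $n$ for which the root is active.

We use a standard representation of Markov data [15]. Give each active node an infinite *stack* of independent legs, with different stacks independent. Generate the recorded rounds by taking the next unused leg at each visit. The new round is independent of the stacks.

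Let $\tilde c$ be the table obtained in Step 4 when every active node uses the first $m(s)$ legs of its stack, whether or not they were recorded. Let $\tilde e$ be its residual. We use the following fact repeatedly.

> **(F)** The count $N(s)$ depends only on stacks in slots before that of $s$. The vectors $\tilde c(s)$ and $\tilde e(s)$ depend only on the stack of $s$ and on stacks in later slots.

By the definition of the quotas and the Chernoff bound, every active node satisfies

$$m(s)\ge\max\{4,\,nq(s)/4\},\qquad\mathbb P(s\text{ is short})\le e^{-n\mu(s)/8}\le\beta:=(2nW)^{-5}.\tag{7}$$

Define the variances over a fresh leg

$$v(s):=\operatorname{Var}_s\big(u+T(d,c^*(s'))\big),\qquad\tilde v(s):=\mathbb E\operatorname{Var}_s\big(u+T(d,\tilde c(s'))\big),$$

where the outer expectation is over the stacks. The first lemma shows that a round has a fixed variance budget, however many slots it contains.

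*Lemma 2:* For every deterministic $\omega:\mathcal A\to[0,\infty)$,

$$\mathbb E\sum_{k<K}\omega(s_k)v(s_k)\le68\,W\sigma^2\,\mathbb E\max_{k<K}\omega(s_k).$$

The same bound holds for $\tilde v$ with $272$ in place of $68$. Moreover, for every active $s$,

$$\mathbb E\|\tilde c(s)-c^*(s)\|^2\le2\,\mathbb E_s\sum_{k<K}\frac{v(s_k)}{m(s_k)}.\tag{8}$$

*Proof:* See Appendix B. ∎

The second lemma limits how much a selling policy can exploit the estimation errors.

*Lemma 3:* For every $\mathcal A$-policy, which may depend on the stacks in any way,

$$\mathbb E\sum_{k<K}\sum_{j\le I_k}\tilde e(s_k)(j)\le66\,W\sigma\,\mathbb E\max_{k<K}m(s_k)^{-1/2}.$$

The left side is zero if the policy does not depend on the stacks.

*Proof:* See Appendix C. ∎

The third lemma returns to the table that QUOTE computes. It holds even when $L$ is so large that some nodes are almost certainly short.

*Lemma 4:* Let $\mathcal E$ be the event that $\|\hat c(s)-\tilde c(s)\|_\infty\le\eta$ at every visited active node. Then $\mathbb P(\mathcal E^c)\le12/n$.

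*Proof:* See Appendix D. ∎

*Theorem 2:* Under Assumptions 1 and 2, QUOTE with valid floors satisfies, for every $L$ and $R$,

$$\mathrm{Reg}(R)\le CW\sigma\,\mathbb E\min\Big\{R,\ \sqrt{R\Gamma_q}+\Gamma_q\log(2RW)\Big\}.$$

*Proof:* See Appendix E. ∎

The same algorithm learns faster when near-ties are unlikely.

*Theorem 3:* In the setting of Theorem 2, suppose that

$$\mathbb P\big(d_l(i)\in B\mid M_{l-1},M_l\big)\le\lambda_l\cdot\operatorname{length}(B)$$

for all $l<L$, all $i$ and all intervals $B\subset[0,\sigma]$. Let $\Lambda=\sum_{l<L}\lambda_l$. Then

$$\mathrm{Reg}(R)\le C(1+\Lambda\sigma)\,W\sigma\,\mathbb E[\min\{R,\Gamma_q\}]\,\log(2RW).$$

*Proof:* See Appendix E. ∎

The floors can also be chosen from the data.

*Corollary 1:* Under Assumptions 1 and 2, one algorithm that is given no information about the state chain satisfies both of the following.

(a) For every chain,

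$$\mathrm{Reg}(R)\le CW\sigma\,\mathbb E\min\big\{R,\ \sqrt{R\Gamma}+\Gamma\log(2RWL|\mathcal M|)\big\}.$$

(b) If $\mu(s)\ge\epsilon$ at every node, then for every $L$,

$$\mathrm{Reg}(R)\le CW\sigma\big(\sqrt{R/\epsilon}+\epsilon^{-1}\log(2RW)\big).$$

*Proof:* See Appendix F. ∎

## VII. Lower Bounds

Fix the law of the state chain $(M_l)$, together with $W$ and $\sigma$. Let $\mathcal R(R)$ be the minimax regret over all markets that have this chain and satisfy Assumptions 1 and 2. The algorithm may know the chain.

*Theorem 4:* For every state chain, every $R$ and every $\gamma\ge1$,

$$\mathcal R(R)\ge\frac{W\sigma}{144}\,\mathbb P(\Gamma\ge\gamma)\,\min\{R,\sqrt{R\gamma}\}.$$

*Proof:* See Appendix G. ∎

Together with Theorem 2, this gives the main result.

*Corollary 2:* For every state chain and every $R$,

$$\frac{W\sigma\,G(R)}{C\log(2R)}\ \le\ \mathcal R(R)\ \le\ CW\sigma\,G(R)\sqrt{\log(2RW)}.$$

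*Proof:* For the upper bound, use Theorem 2 with $q=\mu$ and the inequality $\min\{R,y\}\le\sqrt{Ry}$.

For the lower bound, let $X=\min\{R,\sqrt{R\Gamma}\}$, which lies in $[\sqrt R,R]$. Let $H=\sup_{\sqrt R\le x\le R}x\,\mathbb P(X\ge x)$. Then

$$G(R)\le\sqrt R+\int_{\sqrt R}^R\frac Hx\,dx\le H\big(1+\tfrac12\log R\big).$$

Theorem 4 with $\gamma=x^2/R$ gives $\mathcal R(R)\ge W\sigma H/144$. ∎

Two examples show the range of behavior.

- Suppose that all states are equally likely in each slot $l\ge1$, as when they are quantile buckets of a signal. Then $\Gamma=|\mathcal M|$. Theorems 2 and 4 give $\mathcal R(R)=\Theta(W\sigma\sqrt{|\mathcal M|R})$ whenever $R\ge|\mathcal M|\log^2(2RW)$. The constants do not depend on $L$ or on the transition matrices.
- Suppose that there are two states, and that one occurs independently in each slot with probability $1/L$. Then $\mathbb P(\Gamma\ge L)\ge1/2$, so $\mathcal R(R)\ge W\sigma\min\{R,\sqrt{LR}\}/288$. A bound in terms of the number of states alone is therefore impossible.

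Finally, consider a trader who may also buy at the reference price, keeping its inventory in $\{0,\dots,W\}$. Its regret is measured against the best policy with the same freedom.

*Theorem 5:* For every algorithm of such a trader and every $R$, some market with one state, zero discounts and Assumptions 1 and 2 has

$$\mathrm{Reg}(R)\ge\frac{W\sigma}{48}\min\{R,\sqrt{LR}\}.$$

*Proof:* See Appendix G. ∎

On these same markets, Theorem 2 gives a trader who only sells regret $O(W\sigma(\sqrt R+\log W))$.

## VIII. Conclusion

For a fully observed exogenous Markov market with a given state chain, we determined the cost of learning to execute up to logarithms of $R$ and $W$. Trading more often raises this cost only insofar as it exposes the trader to rarer states.

We have not closed the logarithmic gap in Corollary 2, and we do not know whether the $\log L$ in Corollary 1(a) is necessary. Our lower bound uses laws that vary with the slot, so a time-homogeneous market such as that of [1] may be easier. Lasting impact of the trader's own orders is outside the model.

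## Appendix A: Proof of Lemma 1 and Properties of $T$

Let $Q(a)=-\sum_{i\le a}d(i)+\sum_{j\le x-a}r(j)$. Both $-d$ and $r$ are nonincreasing, so $\max_aQ(a)=\sum_{j\le x}T(d,r)(j)$. The increments $Q(i)-Q(i-1)=-d(i)-r(x-i+1)$ are nonincreasing over the available sales. Hence (4) maximizes $Q$, and the formula for the gap follows.

Summation by parts writes the revenue as

$$\sum_{k<K}I_ku^{k+1}-\sum_{k=1}^K\sum_{i\le a_k}d^k(i),\qquad a_k=I_{k-1}-I_k.$$

For $k<K$, the definition of the residual gives

$$\sum_{j\le I_k}c(s_k)(j)=\sum_{j\le I_k}e(s_k)(j)+\mathbb E\Big[I_ku^{k+1}+\sum_{j\le I_k}T(d^{k+1},c(s_{k+1}))(j)\,\Big|\,\text{past}\Big].$$

By (5), the last sum equals $g_{k+1}-\sum_{i\le a_{k+1}}d^{k+1}(i)+\sum_{j\le I_{k+1}}c(s_{k+1})(j)$, where $g_K=0$ and $I_K=0$. Summing over $k$ proves (6).

We also record three properties of $T$. For finite nonincreasing $r$ and $r'$,

$$T(d,r)\ge r,\tag{9}$$

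$$\|T(d,r')-T(d,r)\|\le\|r'-r\|,\tag{10}$$

$$T(d,r')(j)-T(d,r)(j)\le\max\Big\{0,\ \max_{i\le j}\big(r'(i)-r(i)\big)\Big\}.\tag{11}$$

Adding entries to a list cannot lower its $j$th largest entry, which gives (9). For (10), discard the infinite book entries. Sorting two lists does not increase their Euclidean distance, by the rearrangement inequality, and neither does truncating them. For (11), note that $T(d,r)(j)$ depends on $r$ only through $r(1),\dots,r(j)$. It is monotone in these entries, and it rises by at most $t$ when each rises by $t\ge0$.

## Appendix B: Proof of Lemma 2

**Step 1: the true table.** Start at an active node $s=s_0$ in slot $l$. We first show that $-2\sigma\le c^*(s)(j)\le\sigma$. The largest coordinate $c^*(s)(1)$ is the optimal value of one share, which is at most $\sigma$ by (2). Iterating (9) gives $c^*(s)(j)\ge\mathbb E_s[p_L-p_l]-\sigma\ge-2\sigma$.

Fix $j$. Put $t_k=T(d^k,c^*(s_k))(j)$ and, for $0<k<K$, put $b_k=t_k-c^*(s_k)(j)$. Then $b_k\in[0,3\sigma]$ and $t_K\in[-\sigma,0]$. The variables $\xi_k=u^k+t_k-c^*(s_{k-1})(j)$ are martingale differences, and

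$$\sum_{k=1}^K\xi_k=(p_L-p_l)+\big(t_K-c^*(s)(j)\big)+B,\qquad B:=\sum_{0<k<K}b_k.$$

Taking expectations gives

$$\mathbb E_sB\le3\sigma\tag{12}$$

from every starting node. We now use the standard energy argument [16]. Write $B^2=\sum_kb_k(b_k+2\sum_{k'>k}b_{k'})$ and apply (12) at $s_k$. This gives $\mathbb E_sB^2\le9\sigma\,\mathbb E_sB\le27\sigma^2$.

The $L^2$ norm of $\sum_k\xi_k$ is therefore at most $(1+2+\sqrt{27})\sigma$. By orthogonality and summation over $j$,

$$\mathbb E_s\sum_{k<K}v(s_k)\le68W\sigma^2.\tag{13}$$

**Step 2: the estimated table.** Let $D(s)=\mathbb E\|\tilde c(s)-c^*(s)\|^2$ and $D(\partial)=0$. These numbers are finite by backward induction and (2). For a fresh leg from $s$, put

$$\Delta=T(d,\tilde c(s'))-T(d,c^*(s')),\qquad w(s)=\mathbb E\operatorname{Var}_s(\Delta).$$

Then $\tilde v\le2v+2w$. Given the later stacks, $\tilde c(s)$ is an average of $m(s)$ independent vectors with mean $c^*(s)+\mathbb E_s\Delta$. Using (10) and $m(s)\ge4$,

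$$\begin{aligned}D(s)&=\mathbb E\|\mathbb E_s\Delta\|^2+\frac{\tilde v(s)}{m(s)}\\&\le\mathbb E_sD(s')-w(s)+\frac{2v(s)+2w(s)}{m(s)}\\&\le\mathbb E_sD(s')-\frac{w(s)}2+\frac{2v(s)}{m(s)}.\end{aligned}$$

Iterating along the path gives

$$D(s)+\frac12\,\mathbb E_s\sum_{k<K}w(s_k)\le2\,\mathbb E_s\sum_{k<K}\frac{v(s_k)}{m(s_k)}.$$

This proves (8). Since $m\ge4$, it also gives $\mathbb E_s\sum_kw(s_k)\le\mathbb E_s\sum_kv(s_k)$. Hence (13) holds for $\tilde v$ with the constant $272$.

**Step 3: weights.** Start at the root. For $t\ge0$, let $\tau_t$ be the first $k<K$ with $\omega(s_k)>t$, or $K$ if there is none. Then

$$\sum_{k<K}\omega(s_k)v(s_k)\le\int_0^\infty\sum_{\tau_t\le k<K}v(s_k)\,dt.$$

By the strong Markov property and (13), the integrand has expectation at most $68W\sigma^2\,\mathbb P(\max_k\omega(s_k)>t)$. Integrating proves the claim for $v$. The proof for $\tilde v$ is identical.

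## Appendix C: Proof of Lemma 3

Condition on the market path of the new round. By (F), the sequence $\tilde e(s_{K-1}),\dots,\tilde e(s_0)$ consists of martingale differences when the stacks are revealed backward in time. Also, $\mathbb E\|\tilde e(s)\|^2=\tilde v(s)/m(s)$. If the policy does not depend on the stacks, its inventories are independent of these differences, and the second claim follows.

For any policy the inventory is nonincreasing, so $\{k:I_k\ge j\}$ is an initial interval. Therefore

$$\sum_{k<K}\sum_{j\le I_k}\tilde e(s_k)(j)\le2\sum_{j\le W}\max_{t<K}\Big|\sum_{t\le k<K}\tilde e(s_k)(j)\Big|.$$

The right side does not involve the policy. By Doob's $L^2$ inequality and the Cauchy–Schwarz inequality over $j$, its conditional expectation is at most

$$4\Big(W\sum_{k<K}\frac{\tilde v(s_k)}{m(s_k)}\Big)^{1/2}.$$

Let $\omega=m^{-1/2}$ and $\omega^*=\max_{k<K}\omega(s_k)$. Averaging over the path and applying Lemma 2,

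$$\mathbb E\Big(\sum_k\omega(s_k)^2\tilde v(s_k)\Big)^{1/2}\le\Big(\mathbb E\omega^*\cdot\mathbb E\sum_k\omega(s_k)\tilde v(s_k)\Big)^{1/2}\le\sqrt{272W}\,\sigma\,\mathbb E\omega^*.$$

Finally, $4\sqrt{272}<66$.

## Appendix D: Proof of Lemma 4

Number the active nodes $1,\dots,S$ in order of their slots, and give $\partial$ the number $S+1$. Let $y_i(s)=u+T(d,\tilde c(s'))$, evaluated on the $i$th leg in the stack of $s$. Put $\nu(s)=\min\{N(s),m(s)\}$. At a visited node, define

$$f(s):=\frac1{\nu(s)}\sum_{i\le\nu(s)}y_i(s)-\tilde c(s).$$

At an unvisited node, put $f(s)=0$. Thus $f$ vanishes unless $s$ is short.

**Step 1: $f$ is a small martingale difference in forward order.** Let $\mathcal G_s$ be generated by the first $m(t)$ legs of every stack $t$, taken without their order, and by the complete stacks of the nodes before $s$. The whole table $\tilde c$ and the count $N(s)$ are $\mathcal G_s$-measurable. Given $\mathcal G_s$, the first $m(s)$ legs of $s$ are in uniformly random order. Hence $\mathbb E[f(s)\mid\mathcal G_s]=0$, and by Jensen's inequality,

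$$\mathbb E\big[\|f(s)\|^2\mid\mathcal G_s\big]\le\mathbb I(s\text{ is short})\cdot\frac1{m(s)}\sum_{i\le m(s)}\|y_i(s)-\tilde c(s)\|^2.$$

The two factors depend on disjoint sets of stacks, as in (F), so they are independent. Thus $\mathbb E\|f(s)\|^2\le\beta\tilde v(s)$. Every active node has $\mu(s)\ge1/n$, so Lemma 2 with $\omega=1$ gives

$$\sum_s\mathbb E\|f(s)\|^2\le\beta n\sum_s\mu(s)\tilde v(s)\le272\,\beta nW\sigma^2.\tag{14}$$

**Step 2: reduction to sums along paths.** Each visited active node $s$ picks one of its first $\nu(s)$ legs uniformly at random, using independent auxiliary randomness. Draw an arrow from $s$ to the endpoint of that leg. Add the arrows of the nodes before $s$ to $\mathcal G_s$, which does not affect Step 1. Let $Z_j$ be the largest value of $|\sum f(s)(j)|$ over all sequences of active nodes joined by consecutive arrows.

Let $\delta=\hat c-\tilde c$ and $\delta^+(s,j)=\max\{0,\max_{i\le j}\delta(s)(i)\}$, with $\delta^+(\partial,j)=0$. Write $s'$ for the endpoint of the arrow from $s$. By (11),

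$$\delta(s)(j)\le f(s)(j)+\mathbb E\big[\delta^+(s',j)\mid\text{stacks}\big].$$

Define $X(\partial,j)=0$ and

$$X(s,j)=\max\Big\{0,\ \max_{i\le j}\big[f(s)(i)+X(s',i)\big]\Big\}.$$

Backward induction and Jensen's inequality give $\delta^+(s,j)\le\mathbb E[X(s,j)\mid\text{stacks}]$.

Unrolled, $X(s,j)$ is a sum of entries of $f$ along an arrow path, with a nonincreasing coordinate index. Each coordinate is used on one consecutive stretch, so $X(s,j)\le\sum_iZ_i$. The same argument applies to $-\delta$. Hence

$$\mathbb E\max_s\|\delta(s)\|_\infty\le\sum_{j\le W}\mathbb EZ_j.\tag{15}$$

**Step 3: a maximal inequality for coalescing paths.** Fix $j$. For $t\ge s$, consider the arrow paths that use only nodes before $s$ and whose last arrow points to $t$. Let $\alpha_s(t)$ be the largest sum of $f(\cdot)(j)$ over such paths, counting the empty path as zero. Put

$$\Phi_s=\sum_{t=s}^{S+1}\alpha_s(t)^2.$$

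Then $\Phi_1=0$, and $\Phi_s$ is $\mathcal G_s$-measurable.

In passing from $s$ to $s+1$, the term $\alpha_s(s)^2$ is removed. At most one arrow leaves $s$. If it points to $t$, then $\alpha_s(t)$ is replaced by $\max\{\alpha_s(t),\,\alpha_s(s)+f(s)(j)\}$, and nothing else changes. In all cases,

$$\Phi_{s+1}\le\Phi_s+2\alpha_s(s)f(s)(j)+f(s)(j)^2.$$

The middle term has conditional mean zero. Let $V_j=\sum_s\mathbb Ef(s)(j)^2$. Stopping when $\Phi$ first exceeds $x^2$ gives

$$\mathbb P\Big(\max_s\Phi_s>x^2\Big)\le V_j/x^2.$$

Every path sum is at most $\max_s\sqrt{\Phi_s}$. The expectation of this maximum is at most $\int_0^\infty\min\{1,V_j/x^2\}\,dx=2\sqrt{V_j}$. Treating $-f$ in the same way gives $\mathbb EZ_j\le4\sqrt{V_j}$.

By (14), (15) and the Cauchy–Schwarz inequality,

$$\mathbb E\max_s\|\delta(s)\|_\infty\le66\,W\sigma\sqrt{n\beta}.$$

Markov's inequality now gives $\mathbb P(\mathcal E^c)\le66\,Wn^{3/2}(2nW)^{-5/2}\le12/n$.

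## Appendix E: Proofs of Theorems 2 and 3

Let $\hat\pi$ be the policy of QUOTE after $n\ge1$ rounds. We prove that

$$J^*-\mathbb EJ(\hat\pi)\le CW\sigma\Big(\mathbb E\min\{1,\sqrt{\Gamma_q/n}\}+\mathbb P\big(\Gamma_q>\tfrac n{2h}\big)\Big).\tag{16}$$

If the root is inactive, the probability equals one and (3) suffices. Assume that the root is active.

**Inactive nodes.** Follow an optimal policy until the first inactive node, and then hold until slot $L$. This is an $\mathcal A$-policy. If that node is in slot $l$, each remaining share earns at most $p_l+\sigma$ in conditional expectation under the optimal policy. It earns at least $p_l-2\sigma$ under the modified one. Hence

$$J^*-J^{\mathcal A}\le3W\sigma\,\mathbb P\big(\Gamma_q>\tfrac n{2h}\big).\tag{17}$$

**The estimated value.** Put $\tilde J=\sum_j\tilde c(s_0)(j)$. We apply (6) with the table $\tilde c$, together with Lemma 3, to three policies.

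- The optimal $\mathcal A$-policy does not depend on the stacks. It gives $\mathbb E\tilde J\ge J^{\mathcal A}$.
- The greedy policy for $\tilde c$ has zero gaps. With (3), it gives $\mathbb E\tilde J\le67W\sigma$.
- The policy that holds until slot $L$ has gaps $\tilde b_k=\sum_j[T(d^k,\tilde c(s_k))-\tilde c(s_k)](j)$. It gives $\mathbb E\sum_{0<k<K}\tilde b_k\le69W\sigma$.

**The gaps of QUOTE.** Let $\pi'$ equal $\hat\pi$ on $\mathcal E$, and the greedy policy for $\tilde c$ otherwise. By (3) and Lemma 4,

$$\mathbb EJ(\pi')-\mathbb EJ(\hat\pi)\le36W\sigma/n.\tag{18}$$

On $\mathcal E$, at a node that is not short, the vector $\hat c-\eta$ lies between $\tilde c-2\eta$ and $\tilde c$. So $\pi'$ sells every share that the greedy action for $\tilde c$ would sell. By Lemma 1, each additional share contributes at most $2\eta$ to the gap. These gaps total at most $2\eta W$ over the round.

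At a short node, the gap is at most $\tilde b_k$ by (9). Given the new market path, $\tilde b_k$ is independent of the event that $s_k$ is short, by (F). These gaps therefore have expected total at most $69W\sigma\beta$.

Applying (6) and Lemma 3 to $\pi'$ gives

$$J^{\mathcal A}-\mathbb EJ(\pi')\le66W\sigma\,\mathbb E\max_{k<K}m(s_k)^{-1/2}+2\eta W+69W\sigma\beta.$$

By (7), $\max_km(s_k)^{-1/2}\le\min\{1,2\sqrt{\Gamma_q/n}\}$. Together with (17), (18) and $\Gamma_q\ge1$, this proves (16).

Now sum over $1\le n<R$, and use (3) for the first round. For each value of $\Gamma_q$, the first term in (16) sums to at most $\min\{R,2\sqrt{R\Gamma_q}\}$. The second sums to at most $\min\{R,C\Gamma_q\log(2RW)\}$. This proves Theorem 2.

**Proof of Theorem 3.** Apply (6) to $\pi'$ with the table $c^*$. Then $J^{\mathcal A}-J(\pi')$ is the expected sum of the gaps relative to $c^*$. Holding at short nodes contributes at most $3W\sigma\beta$, by (12) and the independence of the new round from the stacks.

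At any other active node $s$ in slot $l$, the policy is greedy for a vector $r$ with $\|r-\tilde c(s)\|_\infty\le2\eta$. Condition on the stacks, on the slots before $l$, and on $M_l$. This fixes $r$ and the inventory $x$.

For $i\le x$, put $j=x-i+1$. The decision on the $i$th share is wrong only if $-d_l(i)$ lies between $r(j)$ and $c^*(s)(j)$. This has probability at most $\lambda_l|r(j)-c^*(s)(j)|$, and it costs at most $|r(j)-c^*(s)(j)|$. The conditional expected gap is therefore at most

$$\lambda_l\|r-c^*(s)\|^2\le\lambda_l\big(2\|\tilde c(s)-c^*(s)\|^2+8W\eta^2\big).$$

By (8) and Lemma 2 with $\omega=1/m$, each slot $l$ satisfies

$$\sum_{s\text{ active in slot }l}\mu(s)\,\mathbb E\|\tilde c(s)-c^*(s)\|^2\le2\,\mathbb E\sum_{k<K}\frac{v(s_k)}{m(s_k)}\le CW\sigma^2\,\mathbb E\min\{1,\Gamma_q/n\}.$$

With (17) and (18), the loss in the round is at most

$$C(1+\Lambda\sigma)W\sigma\,\mathbb E\min\{1,\Gamma_q/n\}+3W\sigma\,\mathbb P\big(\Gamma_q>\tfrac n{2h}\big).$$

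Summing over $n$ proves Theorem 3.

## Appendix F: Proof of Corollary 1

In round $\rho\ge4$, form three disjoint blocks of $n=\lfloor(\rho-1)/3\rfloor$ past rounds. The first three rounds cost at most $9W\sigma$.

**Candidate floors.** Let $N'(s)$ be the visit counts in the first block, and let $t=6\log(2nL|\mathcal M|)$. Away from the root, define $q^0(s)=N'(s)/(2n)$ if $N'(s)\ge t$, and $q^0(s)=0$ otherwise. For $1\le k\le\lceil\log_2(2n)\rceil$, define $q^k=2^{-k}$ away from the root.

Run QUOTE on the second block with each $q^k$, obtaining policies $\pi^k$. These are well defined even when the floors are invalid.

**Selection.** By Assumption 1, every policy can be replayed on the third block. Let $\bar J_k$ be the average revenue of $\pi^k$ there. Use the policy $\pi^{\hat k}$ that maximizes $\bar J_k-a_k$, where $a_k=W\sigma2^{k/2}/\sqrt n$.

The errors $X_k=\bar J_k-J(\pi^k)$ have mean zero and second moment at most $4W^2\sigma^2/n$. For each $k$,

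$$J(\pi^k)-J(\pi^{\hat k})\le a_k-X_k+\sum_i(X_i-a_i)_+.$$

Since $(x-a)_+\le x^2/(4a)$, it follows that

$$\mathbb EJ(\pi^k)-\mathbb EJ(\pi^{\hat k})\le W\sigma\,(2^{k/2}+4)/\sqrt n.\tag{19}$$

**Part (a).** Chernoff bounds give $\mathbb P(N'(s)\ge\max\{t,2n\mu(s)\})\le e^{-t/6}$. When $n\mu(s)\ge2t$, they also give $\mathbb P(N'(s)<n\mu(s)/2)\le e^{-t/4}$.

Thus, with probability at least $1-1/n$, the floors $q^0$ are valid and satisfy $q^0(s)\ge\mu(s)/4$ wherever $n\mu(s)\ge2t$. In that case $\Gamma_{q^0}\le4\Gamma$ on every path with $\Gamma\le n/(2t)$. Apply (16) conditionally on the first block, use (3) on the failure event, and use (19) with $k=0$. The loss in the round is at most

$$CW\sigma\Big(\mathbb E\min\{1,\sqrt{\Gamma/n}\}+\mathbb P\big(\Gamma>\tfrac n{2t+8h}\big)\Big).$$

Each $n$ occurs in three rounds. Summing proves (a).

**Part (b).** The rounds with $n<1/\epsilon$ cost at most $CW\sigma/\epsilon$ in total. In the others, take the least $k\ge1$ with $2^{-k}\le\epsilon$. The floors $q^k$ are valid, and $\Gamma_{q^k}=2^k\le2/\epsilon$. Summing (16) and (19) proves (b).

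## Appendix G: Proofs of Theorems 4 and 5

Both proofs use Assouad's method [17] in the following form.

**Testing bound.** Let the market be indexed by independent uniform signs. Suppose that one sign $\theta$ affects a round only through a coin that shows $\pm1$ with probabilities $(1\pm\theta\delta)/2$. Suppose that this coin is observed at most once per round, with probability at most $1/\gamma$. Take

$$\delta=\tfrac13\min\{1,\sqrt{\gamma/R}\}.$$

Fix the other signs. The Kullback–Leibler divergence between the two laws of at most $R$ rounds is at most

$$\frac R\gamma\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{3R\delta^2}\gamma\le\frac13.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Hence any randomized guess of $\theta$ from these rounds is wrong with probability at least $1/4$. The same bound holds for the expected fraction of an inventory placed on the wrong side.

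**Proof of Theorem 4.** Call a node *rare* if its slot is at least one and $\mu(s)\le1/\gamma$. A round visits a rare node with probability $\mathbb P(\Gamma\ge\gamma)$. It may visit many, so we first thin them out.

Go backward in time. Let $U(s)$ be the expected number of *selected* nodes visited strictly after $s$, starting from $s$. Select $s$ if it is rare and $U(s)\le1/2$.

By backward induction, $U(s)+\mathbb I(s\text{ selected})\le3/2$ at every node. At every rare node, this sum is at least $1/2$. Let $Y$ be the number of selected nodes visited in a round. Stopping at the first rare node gives $\mathbb EY\ge\frac12\mathbb P(\Gamma\ge\gamma)$. Stopping at the first selected node gives $\mathbb EY\le\frac32\mathbb P(Y\ge1)$. Therefore

$$\mathbb P(Y\ge1)\ge\tfrac13\,\mathbb P(\Gamma\ge\gamma).\tag{20}$$

Give each selected node a sign $\theta_s$, and define the market as follows.

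- The book is identically zero at selected nodes and in slot $L$. It is identically infinite elsewhere.
- In the slot after a selected node $s$, the price moves by $\pm\sigma/2$ with probabilities $(1\pm\theta_s\delta)/2$, independently of everything else. Otherwise it does not move.

Starting from any node, the number $Y$ of selected visits satisfies $\mathbb EY^2=\mathbb E\sum_{\text{selected visits}}(1+2U)\le3$. So Assumption 2 holds.

Apply Theorem 1 with all nodes active. All coordinates of $c^*(s)$ are equal, because each book is constant. At a selected node,

$$\theta_s\frac{\delta\sigma}2\le c^*(s)(j)\le\theta_s\frac{\delta\sigma}2+\frac{\delta\sigma}4.$$

The lower bound comes from selling at the next opportunity. The upper bound holds because later moves have total expected gain at most $U(s)\delta\sigma/2$. So each share should be held if $\theta_s=1$ and sold if $\theta_s=-1$. By Lemma 1, each share treated wrongly costs at least $\delta\sigma/4$.

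At the first selected node of a round, the trader still has all $W$ shares. The history of that round up to this point has a law that does not depend on the signs. By the testing bound and (20), the regret averaged over the signs is at least

$$R\cdot\frac{\mathbb P(\Gamma\ge\gamma)}3\cdot\frac W4\cdot\frac{\delta\sigma}4=\frac{W\sigma}{144}\,\mathbb P(\Gamma\ge\gamma)\min\{R,\sqrt{R\gamma}\}.$$

**Proof of Theorem 5.** Take one state, zero discounts, and $\gamma=L$. Independently for each $l$, let $u_l=\pm\sigma/2$ with probabilities $(1\pm\theta_l\delta)/(2L)$, and $u_l=0$ otherwise. The number of moves has second moment at most $2$, so Assumption 2 holds.

For $2\le l\le L$, the optimal trader carries $W$ shares into slot $l$ if $\theta_l=1$, and none otherwise. Each share on the wrong side costs $\delta\sigma/(2L)$. The earlier slots of the current round carry no information about $\theta_l$. By the testing bound, the average regret is at least

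$$R(L-1)\cdot\frac W4\cdot\frac{\delta\sigma}{2L}\ge\frac{W\sigma}{48}\min\{R,\sqrt{LR}\}.$$
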